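# An Entropy Law for Data-Driven Resilient Control under Denial-of-Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven controllers can withstand denial-of-service (DoS) attacks without an explicit model, but the offline data must still tell them something about the plant. We ask how many bits are needed when packets may be up to $T$ steps apart. We consider controllers that are differentiable at the origin, which includes all linear time-varying ones, and a full-dimensional compact set of minimal plants with distinct poles. At least $(\bar h+o(1))T/\ln 2$ bits are necessary, where $\bar h$ is the largest topological entropy in the set. This rate is exact if packets may carry the whole output history, or if exactly one pole lies outside the open unit disc. With $L$ samples per packet, it is attained up to $O(1/L)$. The bits that matter are the leading digits of one residue per unstable pole. The converse rests on a volume inequality for polynomials that is uniform in their degree. It also shows that any fixed controller in this class has maximum resilience only on a null set of exponentially unstable plants.

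## I. Introduction

A jammer that blocks the sensor channel of a networked system leaves the plant without feedback for a while. De Persis and Tesi [2] described such attacks by their frequency and duration. Feng and Tesi [3] showed that a model-based predictor tolerates all attacks whose frequency and duration satisfy a single inequality, known as *maximum resilience*.

Liu, Sun, Wang, Bullo and Chen [1] replaced the model with pre-collected trajectories. Their model predictive controller (MPC) works under the same inequality, provided that the noise is below a threshold that shrinks as the outages get longer. They observed the resulting trade-off for their scheme. Longer attacks thus appear to call for more knowledge of the plant.

The aim of this paper is to measure that knowledge. *How many bits must pass from the offline stage to the controller if it is to survive gaps of length $T$ between packets?* Equivalently, how many controllers are needed so that each possible plant is stabilized by one of them?

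Two lines of work are closest. The first concerns data-rate theorems [4], including versions with DoS [5] and with parametric uncertainty [6]. These count bits about the *state*, sent online. Our channel is unquantized, and the bits describe a *constant plant* and are sent once. The usual argument based on growth of state-space volume therefore does not apply, although the same entropy appears.

The second concerns controller coverings, in the spirit of Zames's metric complexity [7]. Finite coverings are constructed in [8], [9], and [9] gives compact sets that no single linear time-invariant controller stabilizes. Tight counts are known for a particular family in adaptive tracking [10] and for scalar linear-quadratic problems [11]. Gain-margin theory [12], [13] treats one uncertain parameter. In our problem, the corresponding one-parameter argument detects only the spectral radius. To our knowledge, no earlier work determines how the count grows with the length of the outages.

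Our contributions are as follows.

- **c1)** For minimal plants with distinct poles, we give a linear predictive controller that needs one residue per unstable pole $\lambda_i$, to accuracy of order $|\lambda_i|^{-T}$. With long packets, it needs comparatively few bits for the poles.
- **c2)** For a state matrix with distinct eigenvalues and entropy $h$, any controller that is differentiable at the origin withstands a certain periodic attack only for a fraction $e^{-(h-o(1))T}$ of the input matrices in a ball. Its memory, time variation and overshoot constant are arbitrary.
- **c3)** Under Assumption 1 below, the two bounds match for unlimited packets. They match for every packet length when exactly one pole has modulus at least one.

*Notation:* We write $\ln^{\pm}x=\max\{\pm\ln x,0\}$. Lebesgue measure is $|\cdot|$ on real spaces and $\operatorname{vol}$ on complex spaces. For a matrix $A$ with eigenvalues $\lambda_i$, let
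$$\rho_i=\max\{1,|\lambda_i|\},\qquad h(A)=\sum_i\ln\rho_i .$$
The class $\mathcal L_k$ consists of the continuous plurisubharmonic functions $V$ on $\mathbb C^k$ for which $V-\ln(1+\|z\|)$ is bounded. The letter $K$ denotes constants that may change from line to line and never depend on $T$.

## II. Preliminaries and Problem Formulation

### A. Networked control systems

Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t,\qquad \zeta_t=y_t+e_t, \tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^{n_u}$, $y_t\in\mathbb R^{n_y}$ and $\|w_t\|,\|e_t\|\le\bar v$.

At time $t$, the sensor sends those samples $\zeta_{t-L},\dots,\zeta_{t-1}$ that have nonnegative index, where $1\le L\le\infty$. The input channel is ideal and the input is unconstrained. In [1], the packet length is the observability index.

**Assumption 1** (*Prior knowledge*). The plant $(A,B,C,D)$ lies in a known nonempty compact set $\Sigma$ that is the closure of its interior. Every plant in $\Sigma$ is controllable and observable and has $n$ distinct eigenvalues.

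Let $\bar h$ and $\bar\rho$ be the maxima over $\Sigma$ of $h(A)$ and $\max_i\rho_i$.

### B. Denial-of-Service attack

In the model of [1], [2], any window of $\Delta$ instants contains at most $\kappa_f+\Delta/\nu_f$ attack onsets and at most $\kappa_d+\Delta/\nu_d$ blocked instants. Maximum resilience means tolerating every such attack with
$$1/\nu_f+1/\nu_d<1. \tag{2}$$
Under (2), there is an integer $T$ such that any $T$ consecutive instants contain a successful transmission [1, Lemma 1], [3]. Let $\mathcal A_T$ be the set of attacks with this property.

For $T\ge2$, let $\pi_T\in\mathcal A_T$ be the attack that lets packets through exactly when $t\equiv0$ or $1$ modulo $T+1$. It satisfies (2) with $\kappa_f=1$, $\kappa_d=2$, $\nu_f=T+1$ and $\nu_d=(T+1)/(T-1)$.

### C. Controllers and offline information

**Definition 1** (*Regular controller*). A controller is *regular* if, for each attack and each $t$, the input $u_t$ is a function of the samples received so far that vanishes at zero and is differentiable there.

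Linear controllers started at rest are regular. So is the MPC of [1], when zero is interior to its input constraint set. Indeed, without that constraint it solves a strictly convex quadratic program whose solution is linear in the online data, and for small data the constraint is inactive.

**Definition 2** (*Tolerance*). The loop *tolerates* an attack if, without noise, there is $G$ such that $\sup_t\|x_t\|\le G\|x_0\|$ for all sufficiently small $x_0$. It is *exponentially input-to-state stable (ISS)* if there are $G$ and $\gamma\in(0,1)$ such that $\|x_t\|\le G\gamma^t\|x_0\|+G\bar v$ for all $t$, all $x_0$ and all noise levels.

Let $\mathcal N_L(T)$ be the least size of a family of regular controllers such that, for each plant in $\Sigma$, some member tolerates every attack in $\mathcal A_T$.

An offline stage that knows the plant can select a suitable member with $\lceil\log_2\mathcal N_L(T)\rceil$ bits. No fixed-length data record with fewer bits suffices on all of $\Sigma$, whatever the experiment and the design method. Our lower bounds use only tolerance, while our constructions give exponential ISS.

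### D. Two classical results

**Proposition 1** (*Hörmander's estimate* [14], [15, Ch. VIII, §6]). Let $\varphi$ be smooth and plurisubharmonic on $\mathbb C^k$. Let $g=\sum_l g_l\,d\bar z_l$ be smooth and $\bar\partial$-closed. Suppose that, as Hermitian matrices,
$$(\bar g_ig_l)\preceq H\cdot(\partial^2\varphi/\partial z_i\partial\bar z_l)$$
for a function $H\ge0$ with $\int He^{-\varphi}<\infty$. Then $\bar\partial v=g$ has a solution with $\int|v|^2e^{-\varphi}\le\int He^{-\varphi}$.

**Proposition 2** (*Yomdin–Gromov lemma* [16], [17]). For all $n,d,k\ge1$ there is $K$ with the following property. Let $S\subset[-1,1]^n$ be defined by $n$ polynomial inequalities of degree at most $d$. Up to a null set, $S$ is covered by the images of at most $K$ maps $\phi:(0,1)^n\to S$ of class $C^k$, whose derivatives of order at most $k$ are bounded by $K$.

## III. Offline Information for Resilient Control under DoS

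We first construct controllers that use little information. We then prove a volume inequality and use it to bound what any regular controller can do.

### A. Residue-based resilient predictive control

Let $\Pi_i$ be the spectral projector of $A$ for $\lambda_i$. By minimality, $C\Pi_iB\ne0$. Hence $\Sigma$ is a finite union of compact sets $U$, on each of which:

- the $\lambda_i$ and $\Pi_i$ are continuous, with a fixed pairing under conjugation;
- the ranges of the $\lambda_i$ are pairwise disjoint;
- for some fixed real vectors $\alpha,\beta$, all the residues $r_i=\alpha^\top C\Pi_iB\beta$ are nonzero.

Put $\xi_i=\alpha^\top C\Pi_ix$. The norms $\|\xi\|_\infty$ and $\|x\|$ are equivalent, uniformly on $U$. Without noise and with $u_t=\beta\tilde u_t$,
$$\xi_{i,t+1}=\lambda_i\xi_{i,t}+r_i\tilde u_t,\qquad \alpha^\top y_t=\sum_i\xi_{i,t}\quad\text{whenever }u_t=0. \tag{3}$$

The controller is told $U$ and the poles $\hat\lambda_i$ and residues $\hat r_i$ of some plant in $U$. Fix $j\ge1$ and let $J=nj$. By Hermite interpolation, there are unique polynomials $g_i=\sum_kg_{i,k}z^k$ and $f_i=\sum_kf_{i,k}z^k$ of degree less than $J$ with
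$$g_i\equiv\delta_{il},\qquad f_i\equiv\delta_{il}z^{2J}\pmod{(z-\hat\lambda_l)^j},\qquad l=1,\dots,n. \tag{4}$$
Their coefficients are bounded uniformly on $U$. Using repeated zeros to reduce sensitivity to pole errors is the idea of input shaping [18].

**Algorithm 1** (*Residue-based control, for $L\ge J$*).

1. Apply zero input until the first packet that arrives at a time $s\ge J$.
2. Compute $\hat\xi_i=\sum_{k<J}g_{i,k}\,\alpha^\top\zeta_{s-J+k}$.
3. For $0\le k<J$, apply $u_{s+k}=-\beta\sum_if_{i,J-1-k}\,\hat\xi_i/\hat r_i$.
4. Apply zero input until the first packet that arrives at a time $s'\ge s+2J$. Set $s=s'$ and return to step 2.

This controller is linear, and its inputs are real by conjugate symmetry.

**Lemma 1** (*Required accuracy*). Fix $U$ and $j$. There is $c\in(0,1)$, independent of $T$, such that the following hold for every plant in $U$ satisfying
$$|\lambda_i-\hat\lambda_i|\le\epsilon:=c\bar\rho^{-T/j},\qquad |r_i-\hat r_i|\le c\rho_i^{-T}\qquad(1\le i\le n). \tag{5}$$

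1. Algorithm 1 gives exponential ISS under every attack in $\mathcal A_T$.
2. If $\lambda_1$ is the only eigenvalue of modulus at least one throughout $U$, a linear controller built from the same information does so with $L=1$.

*Proof.* 1) The input is zero on $[s-J,s-1]$. Without noise, (3) gives
$$\hat\xi_i=\sum_lg_i(\lambda_l)\xi_{l,s-J},\qquad \xi_{i,s+J}=\lambda_i^{2J}\xi_{i,s-J}-r_i\sum_lf_l(\lambda_i)\hat\xi_l/\hat r_l .$$
By (4), $g_i(\lambda_l)=\delta_{il}+O(\epsilon^j)$ and $f_l(\lambda_i)=\delta_{il}\lambda_i^{2J}+O(\epsilon^j)$. Hence
$$|\xi_{i,s+J}|\le K\big(|r_i-\hat r_i|+\epsilon^j\big)\|\xi_{s-J}\|_\infty .$$
Fewer than $T$ steps separate $s+J$ from $s'-J$, and the input is zero during them. By (5),
$$\|\xi_{s'-J}\|_\infty\le2Kc\,\|\xi_{s-J}\|_\infty .$$
Choose $c\le1/(4K)$. Each cycle lasts fewer than $2J+T$ steps, so the noise adds a bounded multiple of $\bar v$ per cycle and the gain within a cycle is bounded. Exponential ISS follows.

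2) Take $f=\sum_{k<J}f_kz^k$ with $f\equiv\delta_{1l}z^{J+1}$ modulo $(z-\hat\lambda_l)^j$ for every $l$. After accepting a packet at time $s\ge1$, apply
$$u_{s+k}=-\beta f_{J-1-k}\,\alpha^\top\zeta_{s-1}/\hat r_1,\qquad 0\le k<J.$$
Apply zero input otherwise, and next accept the first packet at a time $s'\ge s+J+1$.

Let $X=|\xi_{1,s-1}|$ and $Y=\bar\rho^{\,T}\max_{i\ge2}|\xi_{i,s-1}|$, and define $X',Y'$ likewise at $s'$. Let $\gamma<1$ bound $|\lambda_i|$ on $U$ for $i\ge2$. The same calculation gives, without noise,
$$X'\le KcX+KY,\qquad Y'\le KcX+(\gamma+Kc)Y .$$
The coefficient matrix does not depend on $T$ and is Schur stable for small $c$. Conclude as before. ∎

### B. A volume inequality

The converse needs three lemmas. The first is a uniform $L^2$ version of the Bernstein–Walsh approximation theorem, proved by the standard cutoff method.

**Lemma 2** (*Approximation on sublevel sets*). Let $V\in\mathcal L_k$, $s\le t$ and $0<\delta<1$, and let $m\ge0$ be an integer. If $f$ is holomorphic and square integrable on $\{V<t\}$, there is a polynomial $q$ of degree less than $m$ (so $q=0$ if $m=0$) with
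$$\int_{V<s}|f-q|^2\le Ke^{-2(k+m-\delta)(t-s)}\int_{V<t}|f|^2 .$$
Here $K$ depends only on $k,m,\delta$.

*Proof.* If $t-s\le3$, take $q=0$. Otherwise, mollify $V$ to obtain a smooth $\tilde V\in\mathcal L_k$ with $\tilde V\ge V$ everywhere and $\tilde V\le V+1$ on the bounded set $\{V<t\}$. Put $W=\tilde V-t$.

Fix a smooth $\chi$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Define
$$\Gamma(x)=2(k+m-\delta)x+2\delta\ln(1+e^x),\qquad\varphi=\Gamma(W).$$
Since $\Gamma',\Gamma''>0$, Proposition 1 applies to $g=\bar\partial(\chi(W)f)$ with $H=|f|^2\chi'(W)^2/\Gamma''(W)$. This function is supported in $\{-2\le W\le-1\}$, so the solution $v$ satisfies
$$\int|v|^2e^{-\varphi}\le K\int_{V<t}|f|^2 .$$

The function $q=\chi(W)f-v$ is entire. Since $\varphi\le2(k+m)\ln(1+\|z\|)+O(1)$, it is square integrable against $(1+\|z\|)^{-2(k+m)}$. Monomials are orthogonal for this weight, and only those of degree less than $m$ have finite norm. Thus $\deg q<m$.

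On $\{V<s\}$ we have $W<s+1-t<-2$. There $f-q=v$ and $\varphi\le2(k+m-\delta)(s+1-t)+2$, which gives the bound. ∎

**Lemma 3** (*Thickening*). For $V\in\mathcal L_n$, let $V^\tau(\theta)$ be the maximum of $V$ on the closed polydisc of radius $\tau$ about $\theta$. Then
$$\int_{[-1,1]^n}(V^\tau-V)\le n2^{n+1}\sqrt\tau .$$

*Proof.* For $n=1$, the Riesz measure $\mu$ of $V$ has mass one. The Riesz representation for functions of logarithmic growth gives, for $|d|\le\tau$,
$$V(x+d)-V(x)=\int\ln\Big|1+\frac d{x-z}\Big|\,d\mu(z)\le\int\sqrt{\frac\tau{|x-z|}}\,d\mu(z).$$
Now use $\int_{-1}^1|x-z|^{-1/2}dx\le4$. For general $n$, maximize over one coordinate at a time. Each partial maximum belongs to $\mathcal L_n$, so the $n$ resulting estimates can be added. ∎

**Lemma 4** (*Volume inequality*). Let $\ell_i(\theta)=1+(M\theta)_i$, where $M\in\mathbb C^{n\times n}$ and $\|M\|,\|M^{-1}\|\le\Lambda$. For $1\le i\le n$, let $a_i\ge0$, and let $P_i$ be a complex polynomial of degree at most $R\ge1$ that equals $1$ on the hyperplane $\{\ell_i=0\}\subset\mathbb C^n$. Put $a=\sum_ia_i$ and
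$$S=\{\theta\in[-1,1]^n:\ |P_i(\theta)|\le e^{-Ra_i}\text{ for all }i\}.$$
Then, for each $\delta\in(0,1)$,
$$|S|\le Ke^{-(1-\delta)a},$$
where $K$ depends only on $n,\Lambda,\delta$.

**Remark 1** (*Comparison with Pólya's inequality*). Classical estimates for a single sublevel set, such as those of [19], give the exponent $\max_ia_i$. Lemma 4 gives the sum, which is optimal, as $P_i=1-\ell_i$ with $M=I$ shows. The set $S$ need not lie in a small box: for $n=2$, $M=I$ and $P_1=P_2=1-\ell_1\ell_2$, it is a thin strip along a hyperbola.

*Proof.* It suffices to obtain the exponent $(1-(n+3)\delta)a$ for $\delta<1/(n+3)$. We may assume that $a$ exceeds any given constant and that $|S|\ge e^{-a}$. We also use the coordinates $z_i=\ell_i(\theta)$, which change volumes by a bounded factor. Define
$$V=\max\Big\{\ln^+\|\theta\|_\infty,\ \max_i\big(a_i+R^{-1}\ln|P_i|\big)\Big\},\qquad\Omega_t=\{V<t\}.$$
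Then $V\in\mathcal L_n$, $V=0$ on $S$, and
$$|P_i|<e^{-R},\quad z_i\ne0,\quad\|\theta\|_\infty\le e^a\qquad\text{on }\Omega_{a_i-1}. \tag{6}$$
Let $\tau=e^{-3a}$. By Lemma 3, the set $S'=\{\theta\in S:V^\tau(\theta)<1\}$ satisfies $|S'|\ge|S|/2$.

**Step 1: Reduction to bounded degree.** This step is in the spirit of Demailly's approximation theorem [20]. Let $m=\lceil5n^2/\delta\rceil$, and consider an index with $a_i>\delta a/n$. Since $a$ is large, $a_i\ge2$.

On a complex line along which only $z_i$ varies, $P_i=\prod_{k=1}^R(1-c_kz_i)$, where some $c_k$ may vanish. At points of $\Omega_{a_i-1}$, (6) gives
$$R^{-1}\sum_k\ln^-|1-c_kz_i|>1.$$
The integral $\int_{\mathbb C}|z|^{-2}\ln^-|1-cz|$ is finite and is the same for every $c\ne0$. Therefore the integral of $|z_i|^{-2}$ over the part of the line in $\Omega_{a_i-1}$ is bounded by an absolute constant. Integrating over the other coordinates gives
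$$\int_{\Omega_{a_i-1}}|\ell_i|^{-2}\le Ke^{2na}.$$

Lemma 2, with $s=1$ and $t=a_i-1$, yields $q_i$ of degree less than $m$ with
$$\int_{\Omega_1}|1/\ell_i-q_i|^2\le Ke^{-2ma_i+2na}.$$
The polynomial $\tilde P_i=1-\ell_iq_i$ has degree at most $m$ and equals $1$ on $\{\ell_i=0\}$. The mean-value inequality on polydiscs of radius $\tau$ shows that, on $S'$,
$$|\tilde P_i|\le Ke^{-ma_i+4na}\le e^{-m\tilde a_i},\qquad\tilde a_i:=a_i-\delta a/n .$$
For the other indices, put $\tilde P_i=1$ and $\tilde a_i=0$. Then $\sum_i\tilde a_i\ge(1-\delta)a$.

It is therefore enough to prove
$$|S|\le Ke^{-(1-(n+2)\delta)a}\qquad\text{when }R=m. \tag{7}$$
Assume from now on that $R=m$, with the notation and assumptions of the opening paragraph. Since $S'\ne\emptyset$, we have $|P_i|\le e^R$ on a polydisc of radius $\tau$ centered in the cube. By Cauchy's estimates,
$$\text{all coefficients of }P_i\text{ have modulus at most }Ke^{3Ra}. \tag{8}$$

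**Step 2: Complex volume.** We claim that for each fixed $b>0$, with $K$ depending also on $b$,
$$\operatorname{vol}(\Omega_b)\le Ka^ne^{-2(1-\delta)a}. \tag{9}$$

At a point of $\Omega_{a_i-1}$, moving $z_i$ to zero changes $P_i$ by at least $1-e^{-1}$. By (6) and (8), the derivative along the way is at most $Ke^{4Ra}$. Thus
$$e^{-5Ra}\le|z_i|\le e^{5Ra}\qquad\text{on }\Omega_{a_i-1}. \tag{10}$$

Order the indices so that $a_1\ge\dots\ge a_n$. Let $p\ge1$ be the number of indices with $a_i\ge b+1$. Put $t_k=a_k-1$ for $k\le p$, and $t_{p+1}=b$. Choose a constant $b'$ that bounds every $|z_i|$ on $\Omega_b$.

Let $Z$ be the set on which the inequalities in (10) hold for $i\le p$ and $|z_i|\le b'$ for $i>p$. Let $\mu$ be the measure on $Z$ with density $\prod_{i\le p}|z_i|^{-2}$. Then
$$\mu(Z)\le Ka^n,\qquad\operatorname{vol}(\Omega_b)\le K\mu(\Omega_b).$$

For $k\le p$, fix $z_{k+1},\dots,z_n$. On this slice, $V$ belongs to $\mathcal L_k$. On its sublevel set $\{V<t_k\}$, the function $1/(z_1\cdots z_k)$ is holomorphic, and the constraints of $Z$ on $z_1,\dots,z_k$ hold automatically. Apply Lemma 2 to this function with degree parameter zero, and integrate over the remaining coordinates with their weights. We obtain
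$$\mu(\Omega_{t_{k+1}})\le Ke^{-2(k-\delta)(t_k-t_{k+1})}\mu(\Omega_{t_k}).$$
Multiplying these inequalities proves (9), because $k-\delta\ge(1-\delta)k$ and
$$\sum_{k\le p}k(t_k-t_{k+1})=\sum_{k\le p}(t_k-b)\ge a-n(b+1).$$

**Step 3: Real volume.** Apply Proposition 2 to $S$, with $d=2R$ and $k=\lceil4R/\delta\rceil$. By the area formula, there are a map $\phi$ and a point $\omega_0$ with $|\det\phi'(\omega_0)|\ge|S|/K$.

Let $\sigma=e^{-\delta a}<1/2$. Choose a diagonal sign matrix $E$ such that $\omega_0+\sigma E[0,1]^n\subset(0,1)^n$. Let $\psi$ be the Taylor polynomial of degree $k-1$ at zero of the map $\omega\mapsto\phi(\omega_0+\sigma E\omega)$.

The remainder on $[0,1]^n$ is at most $K\sigma^k\le Ke^{-4Ra}$. Since $\phi$ takes values in $S$, (8) gives
$$|P_i\circ\psi|\le Ke^{-Ra_i},\qquad\|\psi\|\le K\qquad\text{on }[0,1]^n .$$
All norms on polynomials of degree at most $Rk$ are equivalent. The same bounds therefore hold on the complex unit polydisc $\mathbb D^n$, with a larger $K$. Hence $\psi(\mathbb D^n)\subset\Omega_b$ for some $b$ depending only on $n,\Lambda,\delta$.

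By Bézout's theorem, each point has at most $k^n$ preimages at which $\det\psi'\ne0$. The mean-value inequality and the area formula give
$$\pi^n\sigma^{2n}|\det\phi'(\omega_0)|^2\le\int_{\mathbb D^n}|\det\psi'|^2\le k^n\operatorname{vol}(\Omega_b).$$
With (9), this yields $|S|\le Ka^{n/2}e^{n\delta a-(1-\delta)a}$, which implies (7). ∎

### C. Resilience analysis

We now express the closed-loop response as a polynomial in the unknown parameters, as is done in lower bounds for first-order optimization [21]. The attack limits the degree of this polynomial.

**Theorem 1.** Let $\mathcal K$ be a compact set of real $n\times n$ matrices with distinct eigenvalues. Fix $n_u$, $b>0$ and $\delta\in(0,1)$. There is $K$ such that, for all $A\in\mathcal K$, all $C,D$, all $T\ge2$, all $L\le\infty$ and every regular controller,
$$\big|\{B:\ \|B\|\le b,\ \text{the loop tolerates }\pi_T\}\big|\le Ke^{-(1-\delta)h(A)T}.$$

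*Proof.* Fix the attack $\pi_T$ and set the noise to zero. By the chain rule, the derivative $\Phi_t$ of $x_0\mapsto x_t$ at zero is the transition matrix of the loop with the linearized controller. Tolerance implies $\sup_t\|\Phi_t\|<\infty$. The latter condition defines a Borel set of plants. Let $\mathcal B$ be its section at $(A,C,D)$. We bound the measure of $\mathcal B$ in the ball, and may thus assume that the controller is linear.

**Step 1: Degree.** Let
$$Q_\theta(z)=1+c\sum_{k=1}^n\theta_kz^{k-1},$$
where $c>0$ is so small that $\|Q_\theta(A)-I\|\le1/2$ for all $\theta\in[-1,1]^n$ and $A\in\mathcal K$. Fix $B'$ and consider the plants with $B=Q_\theta(A)B'$.

We claim that $x_t$ has degree at most $R$ in $\theta$ for $t\le R(T+1)$. This is true for $R=0$. Suppose that it holds for $R$. Each $u_t$ is a linear combination of earlier outputs, with coefficients independent of $\theta$. By induction on $t$, both $u_t$ and $y_t$ have degree at most $R$ for $t\le R(T+1)$.

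No later output reaches the controller before time $(R+1)(T+1)$. All inputs before that time therefore have degree at most $R$. Multiplication by $B$ adds one to the degree, and $A$ is fixed. This proves the claim.

**Step 2: Hyperplanes.** Put $\ell_i(\theta)=Q_\theta(\lambda_i)$. The matrix $M$ of Lemma 4 is then a multiple of a Vandermonde matrix, so $\Lambda$ can be chosen uniformly on $\mathcal K$. For $|\lambda_i|>1$, define
$$P_i(\theta)=\lambda_i^{-R(T+1)}\operatorname{tr}\big(\Pi_i\Phi_{R(T+1)}(\theta)\big).$$
For the other indices, put $P_i=1$.

The recursion is polynomial, so it remains valid for complex $\theta$. If $\ell_i(\theta)=0$, then $\Pi_iB=0$ and hence $\Pi_i\Phi_t=\lambda_i^t\Pi_i$. Thus $P_i=1$ on $\{\ell_i=0\}$.

Let $S_G$ be the set of $\theta\in[-1,1]^n$ with $\sup_t\|\Phi_t\|\le G$. For $|\lambda_i|>1$ and sufficiently large $R$,
$$|P_i|\le G\|\Pi_i\|\,|\lambda_i|^{-R(T+1)}\le\rho_i^{-RT}\qquad\text{on }S_G .$$
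Apply Lemma 4 with $a_i=T\ln\rho_i$. Its constant does not depend on $R$, so we may let $G\to\infty$. This gives
$$\big|\{\theta\in[-1,1]^n:\ Q_\theta(A)B'\in\mathcal B\}\big|\le Ke^{-(1-\delta)h(A)T}. \tag{11}$$

**Step 3: Averaging.** For each $\theta$ in the cube, the map $B'\mapsto Q_\theta(A)B'$ has Jacobian at most $(3/2)^{nn_u}$. The image of the ball of radius $2b$ contains the ball of radius $b$. Hence
$$|\mathcal B\cap\{\|B\|\le b\}|\le(3/2)^{nn_u}\big|\{B':\|B'\|\le2b,\ Q_\theta(A)B'\in\mathcal B\}\big| .$$
Integrate over $\theta$, and apply Fubini's theorem and (11). ∎

Lemma 1 and Theorem 1 together give the main result.

**Theorem 2** (*Entropy law*). Let Assumption 1 hold.

1. For every $1\le L\le\infty$,
$$\liminf_{T\to\infty}\frac{\ln\mathcal N_L(T)}T\ge\bar h .$$
2. For $n\le L<\infty$,
$$\limsup_{T\to\infty}\frac{\ln\mathcal N_L(T)}T\le\bar h+\frac{n\ln\bar\rho}{\lfloor L/n\rfloor}.$$
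3. Suppose that $L=\infty$, or that every plant in $\Sigma$ has exactly one eigenvalue of modulus at least one. Then
$$\lim_{T\to\infty}\frac{\ln\mathcal N_L(T)}T=\bar h .$$

The upper bounds are attained by linear controllers that give exponential ISS.

*Proof.* 1) The function $h$ is continuous and $\Sigma$ is the closure of its interior. For each $\delta\in(0,1)$, the set $\Sigma$ therefore contains a closed box of positive measure on which $h(A)\ge\bar h-\delta$. Integrate the estimate in the proof of Theorem 1 over $(A,C,D)$. The plants of the box that one controller serves lie in a set of measure at most $Ke^{-(1-\delta)(\bar h-\delta)T}$. Hence
$$\mathcal N_L(T)\ge K^{-1}e^{(1-\delta)(\bar h-\delta)T}.$$
Let $T\to\infty$ and then $\delta\to0$.

2) Fix $U$ and $j$. The poles are described by $n$ real parameters. So $U$ splits into at most $K\bar\rho^{\,nT/j}$ cells, on each of which every pole varies by at most $\epsilon=c\bar\rho^{-T/j}$. On a cell, $\rho_i^T$ varies by a bounded factor. Indeed, $(1+\epsilon)^T\le K$ if $\bar\rho>1$, and $\rho_i=1$ otherwise.

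The residues are also described by $n$ real parameters: one for each real pole and two for each conjugate pair. Each cell therefore splits into at most $K\prod_i\rho_i^T\le Ke^{\bar hT}$ parts, within which any two plants satisfy (5). Choose one plant in each part to supply $(\hat\lambda,\hat r)$. If $L\ge nj$, Lemma 1 gives
$$\mathcal N_L(T)\le Ke^{\bar hT}\bar\rho^{\,nT/j}. \tag{12}$$
Take $j=\lfloor L/n\rfloor$.

3) In the first case, (12) holds for every $j$. In the second case, take the sets $U$ small enough that the eigenvalue of modulus at least one has a fixed index. Then (12) holds for every $j$ and $L$, by the second part of Lemma 1. In both cases, let $T\to\infty$, then $j\to\infty$, and use 1). ∎

**Remark 2** (*Maximum resilience from noisy data*). Fix a regular controller, and let $A$ have distinct eigenvalues and $h(A)>0$. Every $\pi_T$ satisfies (2). By Theorem 1, the controller has maximum resilience only for a null set of matrices $B$.

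Now suppose that it was computed from a finite trajectory whose process noise was strictly below the known bound. Every $B'$ near $B$ produces the same trajectory, with the admissible noise $w_t+(B-B')u_t$. For almost every one of these indistinguishable plants, some attack obeying (2) is not tolerated. This is consistent with [1, Theorem 1], where the noise threshold depends on $T$. It shows that no regular design can remove that dependence.

**Remark 3** (*Online adaptation*). Switching controllers such as those of [9] are in general not differentiable at the origin, and Theorem 1 does not cover them. For a supervisor whose bank must contain a resilient regular controller for each plant, Theorem 2 gives the size of the bank.

## IV. Numerical Example

We evaluate the rates for the batch reactor used in [1]. Its continuous-time eigenvalues are approximately $1.991$, $0.064$, $-5.057$ and $-8.666$. With a sampling period of $0.1$ s and $\Sigma$ a small ball about the plant, $\bar h\approx0.205$ and $\ln\bar\rho\approx0.199$.

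| Description passed to the controller | Bits per unit of $T$, as $T\to\infty$ |
|---|---|
| All 16 parameters of the strictly proper transfer matrix, at resolution $\bar\rho^{-T}$ | 4.60 |
| Algorithm 1 with $L=4$ | 1.45 |
| Algorithm 1 with $L=40$ | 0.41 |
| Optimum for $L=\infty$, and lower bound for every $L$ | 0.30 |

Asymptotically, each additional second of tolerated outage costs about three bits of knowledge of the reactor.

## V. Conclusions

For controllers that are differentiable at the origin and plants satisfying Assumption 1, the offline information needed to withstand DoS grows at least at the rate of the topological entropy. A linear controller based on residues approaches this rate with long packets, and with any packets when exactly one pole has modulus at least one. The exact rate for fixed packet length with several unstable poles remains open, as does the case of repeated poles.

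## References

[1] W. Liu, J. Sun, G. Wang, F. Bullo, and J. Chen, "Data-driven resilient predictive control under denial-of-service," arXiv:2110.12766, 2021.

[2] C. De Persis and P. Tesi, "Input-to-state stabilizing control under denial-of-service," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[3] S. Feng and P. Tesi, "Resilient control under denial-of-service: Robust design," *Automatica*, vol. 79, 2017.

[4] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[5] S. Feng, A. Cetinkaya, H. Ishii, P. Tesi, and C. De Persis, "Data rates for stabilizing control under denial-of-service attacks," arXiv:1809.04892, 2018.

[6] K. Okano and H. Ishii, "Data rate limitations for stabilization of uncertain systems over lossy channels," arXiv:1201.1170, 2012.

[7] G. Zames, "On the metric complexity of causal linear systems: ε-entropy and ε-dimension for continuous time," *IEEE Trans. Autom. Control*, vol. 24, 1979.

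[8] B. D. O. Anderson, T. S. Brinsmead, F. De Bruyne, J. Hespanha, D. Liberzon, and A. S. Morse, "Multiple model adaptive control. Part 1: Finite controller coverings," *Int. J. Robust Nonlinear Control*, vol. 10, 2000.

[9] A. Shakouri, M. Heidema, and H. J. van Waarde, "Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback," arXiv:2608.19010, 2026.

[10] M. Fu, "Minimum switching control for adaptive tracking," in *Proc. IEEE Conf. Decision and Control*, 1996.

[11] J. A. Preiss and G. S. Sukhatme, "Suboptimal coverings for continuous spaces of control tasks," arXiv:2104.11865, 2021.

[12] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, vol. 32, 1980.

[13] W. Wu, J. Chen, M. R. Jovanović, and T. T. Georgiou, "Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm," arXiv:2409.19882, 2024.

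[14] L. Hörmander, "$L^2$ estimates and existence theorems for the $\bar\partial$ operator," *Acta Math.*, vol. 113, 1965.

[15] J.-P. Demailly, *Complex Analytic and Differential Geometry*. Institut Fourier, 2012.

[16] M. Gromov, "Entropy, homology and semialgebraic geometry," *Astérisque*, vol. 145–146, 1987.

[17] D. Burguet, "A proof of Yomdin–Gromov's algebraic lemma," *Israel J. Math.*, vol. 168, 2008.

[18] N. C. Singer and W. P. Seering, "Preshaping command inputs to reduce system vibration," *J. Dyn. Syst. Meas. Control*, vol. 112, 1990.

[19] S. Benelkourchi, B. Jennane, and A. Zeriahi, "Polya's inequalities, global uniform integrability and the size of plurisubharmonic lemniscates," arXiv:math/0402096, 2004.

[20] J.-P. Demailly, "Regularization of closed positive currents and intersection theory," *J. Algebraic Geom.*, vol. 1, 1992.

[21] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
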